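# An Optimal Approximation Factor for Uniform Metric Labeling with Facility Location Costs

Claude

*Autonomous unpublished manuscript*

We consider the uniform metric labeling problem when the assignment costs are weighted distances in a metric space and each label has an opening cost. This problem contains the metric facility location problem. We present a randomized 2-approximation algorithm, whereas choosing the labels first and assigning the objects afterwards gives a bound above 3. When the objects have unit demands and at most $k$ labels may be used, we obtain a randomized $(2+\varepsilon)$-approximation in expected time $(2k/\varepsilon)^{O(k)}$ times a polynomial. We also show that the factor 2 is optimal in both cases, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. This follows from a reduction, based on fingerprinting codes, that replaces arbitrary assignment costs on any fixed number of labels by differences of gray levels.

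Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Approximation algorithms, graph labeling, facility location

## 1. INTRODUCTION

An instance of the *Uniform Metric Labeling Problem (UMLP)* has a set $P$ of $n$ objects, a set $L$ of $m$ labels, assignment costs $c_{ul}\ge 0$, and a weight $w_{uv}\ge0$ for each unordered pair of objects. A labeling $\phi:P\to L$ pays $c_{u\phi(u)}$ for each object $u$, and a *separation cost* $w_{uv}$ for each pair with $\phi(u)\ne\phi(v)$. The goal is to minimize the total.

We study the following variant, which we call the *Facility Labeling Problem*. Objects and labels are points of a metric space with distance $d$. Each object has a demand $a_u\ge0$ and each label has an opening cost $f_l\ge0$. The cost of $\phi$ is

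$$\sum_{l\in\phi(P)}f_l+\sum_{u\in P}a_u\,d(u,\phi(u))+\sum_{\{u,v\}:\,\phi(u)\ne\phi(v)}w_{uv}.$$

The weights $w$ are arbitrary and need not be related to $d$. For $w=0$, this is the metric Facility Location Problem. In the *$k$-Facility Labeling Problem*, all demands are 1 and we also require $|\phi(P)|\le k$. We denote the optimum value of an instance by OPT.

These problems describe clustering in which some pairs of points should preferably stay together. They also contain the *Restoration Problem with $m$ levels*, where $L=\{1,\dots,m\}$, each object has a gray level $g_u\in L$, the assignment cost is $|g_u-l|$, and there are no opening costs.

Kleinberg and Tardos [2002] gave a 2-approximation algorithm for the UMLP, which is optimal under the Unique Games Conjecture [Manokaran et al. 2008]. Bracht et al. [2005] treated a labeling as a set of stars, following the greedy facility location algorithm of Jain et al. [2003]. They showed that the resulting greedy rule has factor $\Theta(\log n)$, and they applied it to images with the gray-level costs above. Two features of facility location play no part in their analysis: the opening costs and the triangle inequality. We ask what happens to the labeling problem when both are put back.

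With arbitrary assignment costs, opening costs make the problem as hard as Set Cover, and a factor $O(\log n)$ follows from Chekuri and Ene [2011]. This model is used in computer vision [Delong et al. 2012].

With metric costs, one can first choose labels with an $\alpha$-approximation algorithm that ignores $w$, and then apply the algorithm of Kleinberg and Tardos to those labels. Brubach et al. [2021] use this method for clustering with pairwise constraints. Its factor is $\alpha+2$. For $k$ labels without opening costs, the $k$-median algorithm of OpenAI [2026] thus gives $3+2/e+\varepsilon$. If exponential time in $k$ is allowed, the candidate centers of Goyal et al. [2020] give $3+\varepsilon$. We know of no better bounds in the literature. The lower bounds inherited from facility location and $k$-median are about $1.463$ and $1+2/e$ (see Jain et al. [2003]).

In this paper, we prove three results.

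- The Facility Labeling Problem has a randomized 2-approximation algorithm (Theorem 6).
- The $k$-Facility Labeling Problem has a randomized $(2+\varepsilon)$-approximation algorithm with expected time $(2k/\varepsilon)^{O(k)}$ times a polynomial (Theorem 8).
- The UMLP with any fixed number of labels reduces to the Restoration Problem with a fixed, much larger, number of levels. The reduction is randomized and its loss in the factor is arbitrarily small (Theorem 12). Hence neither factor above can be brought below 2, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Corollary 13).

Our first algorithm runs two known rounding procedures on one random sequence of stars. The procedure of Kleinberg and Tardos partitions the objects, and that of Byrka et al. [2026] opens the labels. Shared randomness for opening and assignment was used by An et al. [2017] in a 14-approximation algorithm for dynamic facility location. Our reduction adapts the interior point fingerprinting codes that Bun et al. [2015] introduced for differential privacy.

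In Section 2, we write a fractional solution as a family of stars. In Section 3, we present the two algorithms. In Section 4, we prove the lower bound. Section 5 contains the concluding remarks.

## 2. A FRACTIONAL PARTITION INTO STARS

We use variables $x_{ul}$ for assignments and $y_l$ for openings. Let

$$F=\sum_l f_ly_l,\qquad C=\sum_{u,l}a_u\,d(u,l)\,x_{ul},\qquad W=\frac12\sum_{\{u,v\}}w_{uv}\sum_l|x_{ul}-x_{vl}|.$$

The following relaxation can be written as a linear program of polynomial size:

$$\begin{aligned}\text{minimize}\quad&F+C+W\\ \text{s.t.}\quad&\textstyle\sum_l x_{ul}=1&&\forall u\in P\\ &0\le x_{ul}\le y_l\le1&&\forall u\in P,\ l\in L.\end{aligned}\tag{1}$$

A *star* is a pair $S=(l,U_S)$, with *center* $l\in L$ and a possibly empty set $U_S\subseteq P$. Distances to a star are measured to its center.

Given a feasible solution $(x,y)$, each label $l$ and each $\theta\in(0,y_l]$ define the star $(l,\{u:x_{ul}\ge\theta\})$. Let $\mathcal S$ be the family of these stars, so that $|\mathcal S|\le m(n+1)$. The *mass* $\mu_S$ is the length of the interval of values $\theta$ that define $S$. Let $\mathcal S_u$ be the family of stars containing $u$. The next fact is immediate.

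FACT 1. *The stars with center $l$ have total mass $y_l$, and those among them that contain $u$ have total mass $x_{ul}$. The family $\mathcal S_u$ has mass 1, and the symmetric difference $\mathcal S_u\triangle\mathcal S_v$ has mass $\sum_l|x_{ul}-x_{vl}|$.*

Add a symbol $\bot$ with mass $\mu_\bot=1$, and fix an integer $M\ge1+\sum_l y_l$. A *draw* returns each $T\in\mathcal S\cup\{\bot\}$ with probability $\mu_T/M$, and returns nothing with the remaining probability. In a sequence of independent draws, the *captor* of $u$ is the first star of $\mathcal S_u$ that appears.

The following lemma is the analysis of Kleinberg and Tardos [2002], in the form that we need.

LEMMA 2. *Each $S\in\mathcal S_u$ is the captor of $u$ with probability $\mu_S$. Any random labeling in which objects with the same captor receive the same label has expected separation cost at most $2W$.*

PROOF. The first statement holds because $\mathcal S_u$ has mass 1. The captors of $u$ and $v$ differ only if the first star drawn from $\mathcal S_u\cup\mathcal S_v$ lies in $\mathcal S_u\triangle\mathcal S_v$. The union has mass at least 1, so this has probability at most $\sum_l|x_{ul}-x_{vl}|$. □

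The label given to a captor may depend on the whole sequence of draws. We are therefore free to redirect a captor to another label, provided that all of its objects move together.

## 3. NEW ALGORITHMS FOR THE FACILITY LABELING PROBLEM

We first observe that the triangle inequality does not help the greedy rule of Bracht et al. [2005]. This rule selects a star that minimizes its assignment cost plus the weight of the pairs leaving it, divided by its number of unlabeled objects.

Their tight example can be placed on a line. Take labels $0$ and $\eta$, where $0<\eta<1/n$. Put objects $1,\dots,n-1$ at $\eta$ with demand 1, and object $n$ at $-\eta^2$ with demand $\eta^{-2}$. Let $w_{in}=1/(n-i+1)$ be the only nonzero weights. Every star containing object $n$ costs more than 1, so iteration $i<n$ selects $(\eta,\{i\})$. The last iteration gives label 0 to object $n$. The cost is the harmonic number $H_n$, while $\mathrm{OPT}\le1+n\eta$.

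Our algorithm selects stars at random, in two phases. The first phase opens the center of every star drawn. The second phase maintains a family $A$ of *alive* stars and its own set $O_2$ of open labels. It opens the center of a star only if the star is drawn while alive.

Stars leave $A$ by the rule of Byrka et al. [2026]: each star can be deleted by the unit of mass nearest to it. More precisely, for $S\in A$, define $d(S,\bot)=d(S,O_2)$, which is infinite if $O_2=\emptyset$. Sort $A\cup\{\bot\}$ by distance from $S$, with $S$ first, and take the first unit of mass in this order. Let $\kappa(T,S)\in[0,1]$ be the fraction of $T$ that is taken. Then

$$\kappa(S,S)=1,\qquad \sum_{T\in A\cup\{\bot\}}\mu_T\,\kappa(T,S)=1,\tag{2}$$

$$\kappa(T,S)>0\ \text{ and }\ \kappa(T',S)<1\quad\Longrightarrow\quad d(S,T)\le d(S,T').\tag{3}$$

The algorithm, which we denote by RSL, is presented in Figure 1. It has a fixed rational parameter $\gamma\ge0$, and we choose $M=O(m)$ so that $\gamma M$ is an integer. Captors are determined by the draws of both phases together.

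> ALGORITHM RSL$(L,P,d,a,f,w,\gamma)$
>
> *Output:* A labeling $\phi$ of $P$.
>
> **1.** Solve (1) and construct $\mathcal S$.
>
> **2.** Make $\gamma M$ draws. Let $O_1$ be the set of centers of the stars drawn.
>
> **3.** $A\leftarrow\mathcal S$; $O_2\leftarrow\emptyset$.
>
> **4.** While $A\ne\emptyset$ or some object has no captor do
>
> **5.** $\quad$ compute $\kappa$ and make a draw $T$;
>
> **6.** $\quad$ if $T\in A$, add the center of $T$ to $O_2$;
>
> **7.** $\quad$ if $T\in A\cup\{\bot\}$, delete each $S\in A$ independently with probability $\kappa(T,S)$.
>
> **8.** For each $u$, let $\phi(u)$ be the label of $O_1\cup O_2$ nearest to the captor of $u$, with ties broken by a fixed order of $L$.
>
> **9.** Return $\phi$.

Fig. 1. Random star algorithm for the Facility Labeling Problem.

While $O_2=\emptyset$ and $A=\mathcal S$, we have $\kappa(\bot,S)=0$, because $\mathcal S$ has mass at least 1. Thus no star is deleted before a label enters $O_2$, and Step 8 is well defined.

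In each iteration, an alive star is deleted with probability $1/M$, and an object without a captor obtains one with probability $1/M$. The expected number of iterations is therefore polynomial.

### 3.1 Analysis of the Algorithm

LEMMA 3. *The expected opening cost is at most $(1+\gamma)F$.*

PROOF. A star $S$ is drawn in Step 2 with probability at most $\gamma\mu_S$. By (2), it is alive at the start of $M$ iterations in expectation, and in each of them it is drawn with probability $\mu_S/M$. So it is drawn while alive with probability at most $\mu_S$. The result follows from Fact 1. □

Now fix an object $u$. We use the following notation, where $\mathcal R$, $z$, $V$ and $b$ change during the second phase:

- $d_S=d(u,S)$ and $C_u=\sum_{S\in\mathcal S_u}\mu_Sd_S$, so that $C=\sum_u a_uC_u$.
- $\mathcal R=A\cap\mathcal S_u$, with mass $z$ and cost $V=\sum_{S\in\mathcal R}\mu_Sd_S$.
- $b=d(u,O_2)$.

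Consider the first iteration in which a star $S\in\mathcal R$ is drawn or $\mathcal R$ becomes empty. If such a star is drawn, let $Z=d_S$. Otherwise, let $Z$ be the value of $b$ after that iteration. In both cases, the final set $O_2$ has a label within distance $Z$ of $u$.

The next lemma and its potential function are due to Byrka et al. [2026, Section 3]. We include a proof for our version of the process.

LEMMA 4. $\mathrm E[Z]\le2C_u$.

PROOF. Let $\Phi=2V+(1-z)b$ until $Z$ is determined, and $\Phi=Z$ afterwards. If $b=\infty$, then $z=1$, and we read $(1-z)b$ as 0. Initially $\Phi=2C_u$. Since $\Phi$ is bounded and $Z$ is determined with probability 1, it suffices to show that no iteration increases $\Phi$ in expectation. We multiply all expected changes by $M$.

The draws in $\mathcal R$ contribute $\sum_{S\in\mathcal R}\mu_S(d_S-\Phi)=V-z\Phi$.

The only other draws that have an effect are those in $\mathcal T=(A\setminus\mathcal R)\cup\{\bot\}$. For $T\in\mathcal T$, let $b_T\le b$ be the value of $b$ after $T$ is drawn. If this draw deletes the subfamily $\mathcal K$ of $\mathcal R$, then $\Phi$ increases by at most $\sum_{S\in\mathcal K}\mu_S(b_T-2d_S)$. This includes the case $\mathcal K=\mathcal R$, where the two definitions of $\Phi$ agree. So these draws contribute at most $\sum_{S\in\mathcal R}\mu_SX_S$, where

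$$X_S=\sum_{T\in\mathcal T:\ \kappa(T,S)>0}\mu_T\,\kappa(T,S)\,(b_T-2d_S).$$

We claim that

$$X_S\le(1-z)(b-2d_S)+V.\tag{4}$$

From (2), we have

$$\sum_{T\in\mathcal T}\mu_T\,\kappa(T,S)=(1-z)+\sum_{S'\in\mathcal R}\mu_{S'}\bigl(1-\kappa(S',S)\bigr).\tag{5}$$

If this quantity is zero, then $z=1$ and $X_S=0$, so (4) holds. Otherwise, let $T$ maximize $b_T$ among the terms of $X_S$. For each $S'\in\mathcal R$ with $\kappa(S',S)<1$, property (3) gives

$$b_T\le d_S+d(S,T)\le d_S+d(S,S')\le2d_S+d_{S'}.$$

Multiply (5) by $b_T-2d_S$. Using $b_T\le b$ in the first term on the right, and $b_T-2d_S\le d_{S'}$ in the others, we obtain (4).

Hence the total contribution is at most

$$V-z\bigl(2V+(1-z)b\bigr)+(1-z)(zb-2V)+zV=-(1-z)V\le0.\qquad\square$$

Lemma 4 provides an open label near $u$, but Step 8 uses a label near the captor of $u$. The common sequence of draws limits the cost of this detour.

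LEMMA 5. *Conditioned on $u$ having no captor after Step 2, we have $\mathrm E[d(u,\phi(u))]\le3C_u$.*

PROOF. The evolution of $A$ and $O_2$ is independent of Step 2, so Lemma 4 still applies. For $S\in\mathcal S_u$, let $E_S$ be the event that $S$ becomes the captor of $u$ when it is no longer alive.

For $E_S$ to occur, a draw outside $\mathcal S_u$ must delete $S$ before any star of $\mathcal S_u$ is drawn. In each iteration, the former has probability at most $1/M$ by (2), and the latter has probability exactly $1/M$. So the deletion comes first with probability at most $1/2$. Given any such history, the captor is $S$ with probability $\mu_S$. Thus $\Pr[E_S]\le\mu_S/2$.

If the captor $S$ is alive when drawn, then its center is opened and $d(u,\phi(u))=d_S=Z$. If $E_S$ occurs, then Step 8 gives $d(S,\phi(u))\le d_S+Z$, and so $d(u,\phi(u))\le2d_S+Z$. Therefore

$$\mathrm E[d(u,\phi(u))]\le\mathrm E[Z]+\sum_{S\in\mathcal S_u}2d_S\Pr[E_S]\le 2C_u+C_u.\qquad\square$$

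THEOREM 6. *For each fixed rational $\gamma\ge0$, algorithm* RSL *runs in expected polynomial time and returns a labeling of expected cost at most*

$$(1+\gamma)F+(1+2e^{-\gamma})\,C+2W.$$

*In particular, for $\gamma=1$ it is a randomized 2-approximation algorithm for the Facility Labeling Problem.*

PROOF. The opening and separation costs are bounded by Lemmas 3 and 2. Conditioned on $u$ obtaining its captor in Step 2, the captor has distribution $\mu$ on $\mathcal S_u$ and its center is open. The expected distance is then $C_u$. The remaining case has probability $(1-1/M)^{\gamma M}\le e^{-\gamma}$, and Lemma 5 applies to it. Finally, $1+2/e<2$ and $F+C+W\le\mathrm{OPT}$. □

### 3.2 A Bound on the Number of Labels

We now consider the $k$-Facility Labeling Problem. Suppose first that each label of an optimum solution is known to lie in a given set of small diameter.

LEMMA 7. *Let all demands be 1, and let $L_1,\dots,L_h\subseteq L$ be given nonempty sets, where $L_i$ has diameter at most $2R_i$. In expected polynomial time, we can find a labeling that uses at most $h$ labels and has expected cost at most*

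$$\sum_{i=1}^h\Bigl(f_{l_i}+\sum_{u\in P_i}\bigl(d(u,l_i)+R_i\bigr)\Bigr)+2W^*$$

*for all labels $l_i\in L_i$ and every partition $P_1,\dots,P_h$ of $P$, where $W^*$ is the separation cost of the partition.*

PROOF. Make the sets $L_i$ disjoint by copying labels, and discard all other labels. Add to (1) the constraints $\sum_{l\in L_i}y_l=1$, and replace its objective by

$$F+\sum_i\sum_{l\in L_i}\sum_u\bigl(d(u,l)+R_i\bigr)x_{ul}+2W.\tag{6}$$

The minimum of (6) is at most the expression in the statement. Construct the stars of an optimum solution and make a sequence of draws. Let $o_i$ be the center of the first star drawn whose center is in $L_i$. Give $u$ the label $o_i$ if its captor has its center in $L_i$.

Since $\Pr[o_i=l]=y_l$, the expected opening cost is at most $F$. By Lemma 2, the expected separation cost is at most $2W$.

Let $S\in\mathcal S_u$ have center $l\in L_i$. If $S$ is the captor of $u$ and $o_i\ne l$, then a star outside $\mathcal S_u$ with center in $L_i$ was drawn before every star of $\mathcal S_u$. Such stars have total mass at most 1. As in Lemma 5, the probability that $S$ is the captor and $o_i\ne l$ is therefore at most $\mu_S/2$. In that case $u$ pays at most $2R_i$ more than $d(u,l)$. So the expected assignment cost is at most the middle term of (6). □

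To find the sets $L_i$, we guess a point and a radius for each label, as in Cohen-Addad et al. [2019]. The points are sampled by distance, as in Goyal et al. [2020].

THEOREM 8. *For $0<\varepsilon\le1$, there is an algorithm for the $k$-Facility Labeling Problem that returns, with probability at least $1/2$, a labeling of cost at most $(2+\varepsilon)\mathrm{OPT}$. Its expected time is $(2k/\varepsilon)^{O(k)}$ times a polynomial in the input size.*

PROOF. Let an optimum solution have labels $l_1,\dots,l_h$ and nonempty classes $P_1,\dots,P_h$. Let $n_i=|P_i|$, $C_i=\sum_{u\in P_i}d(u,l_i)$ and $C^*=\sum_iC_i$. The 6-approximation algorithm for metric $k$-median of Jain and Vazirani [2001] gives a set $Q$ of at most $k$ labels with $D:=\sum_ud(u,Q)\le6C^*$. Define

$$r_i=\frac{(1+\varepsilon)C_i}{n_i}+\frac{2\varepsilon D}{k\,n_i},\qquad\text{so that}\qquad\sum_in_ir_i\le(1+13\varepsilon)C^*.$$

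Sample a point $p$ as follows. With probability $1/2$, take a uniform element of $Q$. Otherwise, take each object $u$ with probability $d(u,Q)/D$. If $D=0$, always use the first option. We claim that, for each $i$,

$$\Pr[d(p,l_i)\le r_i]\ge\frac{\varepsilon^2}{2k}.\tag{7}$$

Let $N_i$ be the set of objects of $P_i$ within distance $(1+\varepsilon)C_i/n_i$ of $l_i$. By Markov's inequality, $|N_i|\ge\varepsilon n_i/2$. If $\sum_{u\in N_i}d(u,Q)>\varepsilon^2D/k$, then $p\in N_i$ with the required probability. Otherwise, some $u\in N_i$ has $d(u,Q)\le2\varepsilon D/(kn_i)$. Then an element of $Q$ is within distance $r_i$ of $l_i$, and it is sampled with probability at least $1/(2k)$. This proves (7).

A *trial* makes the following choices:

- a uniform guess for $h\in\{1,\dots,k\}$;
- a uniform value $\Gamma\in\{2^jd(u,l):u\in P,\ l\in L,\ 0\le j\le\lceil\log_2n\rceil\}$;
- independent samples $p_1,\dots,p_h$;
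- independent uniform radii $R_i\in\{(1+\varepsilon)^j\varepsilon\Gamma/n:0\le j\le\lceil\log_{1+\varepsilon}(14n/\varepsilon)\rceil\}$.

It then applies Lemma 7 to the sets $L_i=\{l:d(p_i,l)\le R_i\}$, unless one of them is empty.

Call a trial *good* if $h$ is correct, $C^*\le\Gamma\le2C^*$, and, for each $i$, we have $d(p_i,l_i)\le r_i$ and $R_i$ is the least available radius that is at least $r_i$. Such a value $\Gamma$ is available because $C^*$ lies between its largest term and $n$ times that term. Such radii are available because $r_i\le14\Gamma$. In a good trial, $l_i\in L_i$ and

$$\sum_in_iR_i\le(1+\varepsilon)\sum_in_ir_i+\varepsilon\Gamma\le(1+29\varepsilon)C^*.$$

By Lemma 7, the expected cost of a good trial is at most $(2+29\varepsilon)\mathrm{OPT}$. By Markov's inequality, the cost is at most $1+\varepsilon$ times this bound with probability at least $\varepsilon/2$.

By (7) and the inequality $(\ln n)^k\le k!\,n$, a trial is good with probability at least $(2k/\varepsilon)^{-O(k)}$ divided by a polynomial. We repeat the trial accordingly, return the best labeling, and rescale $\varepsilon$. □

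## 4. THE APPROXIMATION FACTOR 2 IS TIGHT

It is convenient to start from a *list instance* with $q$ labels. Each object $u$ must receive a label from a nonempty list $L_u\subseteq\{1,\dots,q\}$, and only separation costs are paid.

The UMLP with $q$ labels reduces to this form. For each object $u$, order the labels so that $c_{ul_1}\le\dots\le c_{ul_q}$, and give $u$ the full list. For each $j<q$, attach to $u$ a new object with list $\{l_1,\dots,l_j\}$, using weight $c_{ul_{j+1}}-c_{ul_j}$. When the new objects are labeled optimally, each labeling has its original cost minus the nonnegative constant $\sum_u\min_lc_{ul}$. So approximation factors for list instances carry over to the UMLP.

A gray level can only favor an interval of labels, whereas a list is an arbitrary set. We therefore represent the $q$ labels by random levels, and show each object only the levels in its list. The next lemma ensures that the object can hardly name a level associated with any other label. It is a variant of the recursive code of Bun et al. [2015, Section 3.2 and Appendix B]. We need it to cover points far outside the interval spanned by the levels.

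For a vector $\alpha$, let $\Delta(\alpha)=\max\alpha-\min\alpha$.

LEMMA 9. *For all integers $q,\Lambda\ge1$ and all $\delta>0$, there is a finite probability space, with rational probabilities, carrying a vector $g=(g_1,\dots,g_q)$ of positive integers and finite sets $I_1,\dots,I_q\subseteq\mathbb Z$, such that:*

(a) *every integer within distance $\Lambda\Delta(g)$ of some $g_j$ belongs to $I_1\cup\dots\cup I_q$;*

(b) *for each $i$ and each integer-valued function $H$, we have $\Pr[H((g_j)_{j\ne i})\in I_i]\le\delta$.*

PROOF. We use induction on $q$. For $q=1$, take $g_1$ uniform in $\{1,\dots,\lceil1/\delta\rceil\}$ and $I_1=\{g_1\}$.

Suppose that $t=(t_1,\dots,t_q)$ and $J_1,\dots,J_q$ satisfy the lemma. By (a), the sets $J_i$ cover all integers from $\min t$ to $\max t$. Let $t^*$ be the largest value that any $t_i$ can take. Let $K=\lceil2/\delta\rceil$, and take an integer $B\ge\max\{\Lambda+1,\,6K(q+1)/\delta\}$.

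Given $t$ and the sets $J_i$, choose independently and uniformly

$$z\in\{1,\dots,B^{2t^*}\}\qquad\text{and}\qquad\xi_i\in\{1,\dots,B^{2t_i}\}\quad(i\le q).$$

For an integer $x$, let $\sigma(x)$ be the least integer $s\ge0$ with $|x-z|\le B^{2s+1}$. Define

$$\begin{aligned}g_i&=z+\xi_i,&I_i&=\{x:\sigma(x)\in J_i\}\qquad(i\le q),\\ g_{q+1}&=z,&I_{q+1}&=\{x:\sigma(x)<\min t\}.\end{aligned}$$

An integer $x$ as in (a) satisfies $|x-z|\le(\Lambda+1)B^{2\max t}$. So $\sigma(x)\le\max t$, and $x$ belongs to one of the sets.

We now prove (b) for $i\le q$. The value $\sigma(H((g_j)_{j\ne i}))$ is determined by $z$ and $(\xi_j)_{j\ne i}$. These can be generated from $(t_j)_{j\ne i}$ and independent randomness. Fixing that randomness, the induction hypothesis shows that the value lies in $J_i$ with probability at most $\delta$.

For $i=q+1$, condition on $t$ and let $r=B^{2\min t-1}$. The events

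$$E_j=\bigl\{\,|H(g_1,\dots,g_q)-(z+3rj)|\le r\,\bigr\},\qquad j=0,\dots,K-1,$$

are disjoint, and we must bound $\Pr[E_0]$. Consider the translation that adds $3rj$ to $z$ and subtracts $3rj$ from each $\xi_i$. It preserves $g_1,\dots,g_q$, so $E_j$ occurs exactly when the translated variables satisfy the condition defining $E_0$.

Each of the $q+1$ variables is uniform on an interval of at least $Br$ integers. The translation thus changes their joint distribution by at most $3K(q+1)/B\le\delta/2$ in total variation. Hence $\Pr[E_j]\ge\Pr[E_0]-\delta/2$ for all $j$, and $\Pr[E_0]\le1/K+\delta/2\le\delta$. □

LEMMA 10. *For each $q$ and each rational $\delta\in(0,1/4]$, there is an integer $m$ with the following property. Let $\mathcal A$ be a $\rho$-approximation algorithm for the Restoration Problem with $m$ levels, where $\rho\le2$. Consider a list instance with $q$ labels and $\mathrm{OPT}>0$, and a positive rational probability vector $\lambda$ on its objects. In polynomial time, with one call to $\mathcal A$, we can construct an explicit distribution of maps $\phi:P\to\{1,\dots,q\}$ that has expected separation cost at most $\rho(1+4\delta)\mathrm{OPT}$ and satisfies*

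$$\sum_u\lambda_u\Pr[\phi(u)\notin L_u]\le(q+4)\delta.$$

PROOF. Apply Lemma 9 with $\Lambda=\lceil\delta^{-2}\rceil$, and let $m$ be the largest value that any $g_i$ can take. Let $\Gamma$ be twice the value of the linear relaxation of the list instance. By Lemma 2, $\mathrm{OPT}\le\Gamma\le2\,\mathrm{OPT}$. Let $\lambda'_u=\lceil n\lambda_u\rceil/n$, so that $\lambda'\ge\lambda$ and $\sum_u\lambda'_u\le2$. Write $g|_u=(g_i)_{i\in L_u}$.

For each object $u$ and each possible value $\alpha$ of $g|_u$, create an object $(u,\alpha)$ with gray level $\min\alpha$ and demand

$$\frac{\Gamma\lambda'_u}{\delta}\cdot\frac{\Pr[g|_u=\alpha]}{\Lambda\Delta(\alpha)+1}.\tag{8}$$

For $u\ne v$, join $(u,\alpha)$ and $(v,\alpha')$ with weight $w_{uv}\Pr[g|_u=\alpha,\ g|_v=\alpha']$.

The demands can be removed before calling $\mathcal A$. The second factor in (8) takes values in a finite set of rationals that depends only on $q$ and $\delta$. After scaling all costs, the demands are therefore positive integers with sum $O(n)$. Replace each object by that many copies of demand 1, keeping its weights at one copy. Join the copies by weights larger than twice the cost of a constant labeling. Algorithm $\mathcal A$ never separates copies, so we may analyze the instance with demands (8).

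Let $\phi^*$ be an optimum solution of the list instance, and give $(u,\alpha)$ the level $\alpha_{\phi^*(u)}$. The separation cost is at most OPT. Each object moves by at most $\Delta(\alpha)$, so the assignment cost is at most $2\Gamma/(\delta\Lambda)\le4\delta\,\mathrm{OPT}$. Hence $\mathcal A$ returns a labeling $\chi$ of cost at most $\rho(1+4\delta)\mathrm{OPT}\le4\Gamma$.

For each outcome of the probability space, let $\phi(u)$ be the least $i$ with $\chi(u,g|_u)\in I_i$, or 1 if there is no such $i$. Equal levels give equal labels. So the expected separation cost of $\phi$ is at most the separation cost of $\chi$.

Call $u$ *far* if $|\chi(u,g|_u)-\min g|_u|\ge\Lambda\Delta(g|_u)+1$. By (8), the assignment cost of $\chi$ is at least $(\Gamma/\delta)\sum_u\lambda_u\Pr[u\text{ is far}]$. Therefore

$$\sum_u\lambda_u\Pr[u\text{ is far}]\le4\delta.$$

If $u$ is not far, then $\chi(u,g|_u)\in I_{\phi(u)}$ by Lemma 9(a). For each $i\notin L_u$, the level $\chi(u,g|_u)$ is a function of $(g_j)_{j\ne i}$. By Lemma 9(b), it lies in $I_i$ with probability at most $\delta$. Thus $\Pr[\phi(u)\notin L_u]\le\Pr[u\text{ is far}]+q\delta$, and the result follows. □

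The next lemma removes rare violations of the lists, with a small multiplicative loss.

LEMMA 11. *Let $0<\beta<1/q^2$. Suppose that an explicit distribution of maps $\phi:P\to\{1,\dots,q\}$ has expected separation cost $X$ and satisfies $\Pr[\phi(u)\notin L_u]\le\beta$ for every $u$. In expected polynomial time, we can find a labeling that respects all lists and has expected cost at most*

$$\frac{1+4/\ln(1/\beta)}{1-q\sqrt\beta}\,X.$$

PROOF. Let $x_{ul}=\Pr[\phi(u)=l]$ and $s_{uv}=\Pr[\phi(u)\ne\phi(v)]$. Note that $\sum_l|x_{ul}-x_{vl}|\le2s_{uv}$. Choose $\theta\in[\beta,\sqrt\beta]$ with $\ln\theta$ uniform, and say that $u$ *accepts* $l$ if $x_{ul}>\theta$. Every label accepted by $u$ is in $L_u$.

Sample independent maps $\phi_1,\phi_2,\dots$, and give each object $u$ the first label $\phi_j(u)$ that it accepts. In each round, $u$ accepts with probability at least $1-q\sqrt\beta$. This probability is also at least $1/q$, since the most likely label is accepted, and this bounds the expected time.

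Consider the first round in which $u$ or $v$ accepts. They can end up separated only if they are offered different labels in that round, or the same label and only one of them accepts it. Let $x_l^-\le x_l^+$ be the numbers $x_{ul}$ and $x_{vl}$. Given $\theta$, the probability of separation is at most

$$\frac{1}{1-q\sqrt\beta}\Bigl(s_{uv}+\sum_{l:\ x_l^-\le\theta<x_l^+}x_l^-\Bigr).$$

For $x_l^->0$, we have

$$x_l^-\Pr[x_l^-\le\theta<x_l^+]\le\frac{2x_l^-\ln(x_l^+/x_l^-)}{\ln(1/\beta)}\le\frac{2(x_l^+-x_l^-)}{\ln(1/\beta)}.$$

Summing over labels and pairs proves the bound. Only the position of $\theta$ among the numbers $x_{ul}$ matters, so the algorithm can try all positions and keep the best result. □

THEOREM 12. *For each $q$ and $\varepsilon>0$, there is an integer $m$ with the following property. If the Restoration Problem with $m$ levels has a polynomial-time $\rho$-approximation algorithm, where $\rho\le2$, then the UMLP with $q$ labels has a randomized $(\rho+\varepsilon)$-approximation algorithm with expected polynomial time.*

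PROOF. Consider a list instance with $n\ge2$ objects. If its linear relaxation has value 0, Lemma 2 gives a solution of cost 0. Otherwise, fix a small rational $\delta>0$, and let $\eta=(q+4)\delta$ and $N=\lceil(\log_2n)/\eta\rceil$.

We use multiplicative weights. Give every object weight 1. In each round $j=1,\dots,N$, apply Lemma 10 with $\lambda$ proportional to the current weights. Let $p_u^j$ be the resulting probability that $\phi(u)\notin L_u$, and multiply the weight of $u$ by $1+p_u^j$. The total weight grows by a factor of at most $1+\eta$ in each round. Since $2^p\le1+p$ for $p\in[0,1]$, every object satisfies

$$2^{\sum_jp_u^j}\le\prod_j(1+p_u^j)\le n(1+\eta)^N,\qquad\text{and so}\qquad\frac1N\sum_jp_u^j\le3\eta.$$

Apply Lemma 11, with $\beta=3\eta$, to the average of the $N$ distributions. We obtain a feasible labeling of expected cost at most

$$\rho\,(1+4\delta)\,\frac{1+4/\ln(1/\beta)}{1-q\sqrt\beta}\,\mathrm{OPT}.$$

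This is at most $(\rho+\varepsilon)\mathrm{OPT}$ when $\delta$ is small enough in terms of $q$ and $\varepsilon$. □

COROLLARY 13. *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For each $\varepsilon>0$, there is an integer $m$ such that the Restoration Problem with $m$ levels has no randomized polynomial-time $(2-\varepsilon)$-approximation algorithm. Consequently, neither has the Facility Labeling Problem. The same holds for the $k$-Facility Labeling Problem, even if the time may be multiplied by an arbitrary function of $k$.*

PROOF. We use the theorem of Manokaran et al. [2008], applied to the integrality gap of Kleinberg and Tardos [2002]. It states that, under the conjecture, for each $\varepsilon'>0$ there is a $q$ for which approximating the UMLP with $q$ labels within $2-\varepsilon'$ is NP-hard.

Take $\varepsilon'=\varepsilon/8$, and take $m$ from Theorem 12 with loss $\varepsilon/8$. By repetition, a randomized $(2-\varepsilon)$-approximation algorithm achieves the factor $2-\varepsilon/2$ in all $N$ calls with high probability. Theorem 12 and a further repetition then give the factor $2-\varepsilon/4$ for the UMLP with $q$ labels, with high probability. This contradicts the assumptions.

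Finally, the Restoration Problem is a special case of both labeling problems, with $k=m$ constant. □

## 5. CONCLUDING REMARKS

We presented a randomized 2-approximation algorithm for uniform metric labeling with metric assignment costs and arbitrary opening costs. Under the assumptions of Corollary 13, the triangle inequality does not lower the factor 2 of the UMLP, but it allows opening costs to be added with no loss.

The hard instances use arbitrary weighted graphs, and their number of levels is a tower of exponentials whose height grows with $q$. They do not determine the best factor for grids or for 256 gray levels.

Our algorithm for at most $k$ labels takes exponential time in $k$. In polynomial time, we can add the constraint $\sum_ly_l\le k$ to (1) and run RSL with $\gamma=0.7$. This gives expected cost at most $2\,\mathrm{OPT}$ with at most $1.7k$ labels in expectation. We do not know whether the factor $2+\varepsilon$ can be obtained in polynomial time with at most $k$ labels.
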